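# The rate of convergence of asynchronous iteration when the mean delay is infinite

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Strikwerda's probabilistic model of asynchronous iteration for linear systems, with shared or distributed memory, when a delay of length $q$ has probability of order $q^{-1-\alpha}$, $0<\alpha<1$. The mean delay is then infinite and the initial guess is read infinitely often. Let $\Delta=1/\log_2(2/(1+\alpha))$. If the iteration matrix is a contraction in a diagonally weighted Euclidean norm, we show that the error after $\nu$ steps is at most $\exp(-c(\log\nu)^\Delta)$ with probability tending to one. We prove the matching lower bound $\exp(-C(\log\nu)^\Delta)$ if, in addition, the matrix is irreducible, is not a weighted cyclic permutation, is non-negative or lies outside a set of measure zero, and does not annihilate the initial error. Under the same conditions we obtain two-sided bounds for the tail of the distribution of the error. The exponent $\Delta$ is the one that governs distances in long-range percolation.

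*AMS classification:* 65F10; 60K35

*Keywords:* Asynchronous iteration; Heavy-tailed delays; Long-range percolation

## 1. Introduction

Chazan and Miranker [6] showed that $\rho(|B|)<1$ is the condition for the iteration $x\leftarrow Bx+d$ to converge under every asynchronous schedule with bounded delays. Strikwerda [14] replaced the arbitrary schedule by a random one. In his shared memory model the variances of the errors are summable if $B$ satisfies a weaker condition, the weighting assumption, and if the mean delay is finite.

One of the experiments in [14] has an infinite mean delay. The generating function of the delays is $1-\sqrt{1-z}$, so that a delay $q$ has probability of order $q^{-3/2}$. The computed error [14, Fig. 3] is erratic, and it is left open there whether it tends to zero in any sense. We ask a quantitative question: how large is the error at a typical step of such a computation?

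The moments do not answer this question. They are dominated by the rare steps that read the initial guess again, and they decay only as a power of the step number $\nu$. The scalar equation does not answer it either. For the delays above its typical error is $\exp(-\Theta(\sqrt\nu))$. We show that for almost every matrix of order at least two that satisfies the weighting assumption, and every initial error that it does not annihilate, the typical error is

$$
\exp\big(-\Theta((\log\nu)^{\Delta})\big),\qquad \Delta=\frac{1}{\log_2(4/3)}=2.409\ldots .
$$

This decays faster than any power of $\nu$ and more slowly than any stretched exponential. We obtain the corresponding result for every tail $q^{-1-\alpha}$ with $0<\alpha<1$, for both memory models, and with relaxation.

The classical theory, surveyed in [9], assumes that each iterate is eventually no longer read. Here that fails with probability one. The rates of Avron, Druinsky and Gupta [1] and of Carson and Ma [5] are for bounded delays. Hannah and Yin [11] and Peng, Xu, Yan and Yin [12] allow unbounded random delays, under summability conditions that exclude an infinite mean. Redder, Ramaswamy and Karl [13] prove convergence of stochastic approximation with any positive moment of the delays, but their step sizes tend to zero and their delays grow by at most one per step. We know of no earlier determination of the typical error for independent delays of infinite mean.

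The exponent comes from long-range percolation. Join neighboring integers, and independently join integers at distance $q$ with probability of order $q^{-1-\alpha}$. Biskup [2] proved that the graph distance from $0$ to $\nu$ is $(\log\nu)^{\Delta+o(1)}$, and Biskup and Lin [4] showed that it is of order exactly $(\log\nu)^\Delta$. We take two ideas from that subject. The first is to split a path at its longest edge, as in Trapman [15] and Biskup [3]. The second is to let a large cluster seed many copies of itself through long edges, as in [2,4] and in the analysis of Hallatschek and Fisher [10].

The results on distances do not by themselves determine the error, which is a signed sum over all paths in a directed graph of bounded out-degree. Since we allow $\rho(|B|)>1$, we cannot estimate this sum from above by taking absolute values. Since terms can cancel, a short path does not estimate it from below. The main new step, Lemma 5.2, is a version of the seeding argument that survives cancellation.

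In Section 2 we describe the model and state the results. Sections 3 and 4 contain the upper bound, and Sections 5 and 6 the lower bound. In Section 7 we compare the different notions of convergence and show by examples the need for the hypotheses that exclude cyclic matrices and exact cancellation.

## 2. The model and the main results

Let $B=(b_{\ell m})$ be a real $N$ by $N$ matrix and let $\omega>0$ be a relaxation parameter. The unrelaxed method is $\omega=1$. At step $t$ we choose a component $\ell_t$ and delays $q_{t,1},\dots,q_{t,N}$. The component is $\ell$ with probability $p_\ell>0$, and each delay is $q\ge0$ with probability $s_q$. In the *shared memory model* the $N$ delays are equal, and in the *distributed memory model* they are independent. The component is independent of the delays, and the choices at different steps are independent. It is convenient to make these choices for all $t\in\mathbb Z$.

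The error satisfies $x^t=x^0$ for $t\le0$, where $x^0$ is a fixed vector. For $t\geq0$,

$$
x^{t+1}_\ell=(1-\omega)x^t_\ell+\omega\sum_{m=1}^N b_{\ell m}\,x_m^{t-q_{t,m}}\quad\text{if }\ell=\ell_t,\qquad x^{t+1}_\ell=x^t_\ell\quad\text{otherwise.} \tag{2.1}
$$

We assume throughout that, for some $\alpha\in(0,1)$, positive $a_1,a_2$, and integer $q_0\ge1$,

$$
a_1q^{-1-\alpha}\le s_q\le a_2q^{-1-\alpha}\qquad\text{for }q\ge q_0. \tag{2.2}
$$

We set

$$
\theta=\log_2\frac{2}{1+\alpha}\in(0,1),\qquad \Delta=\frac1\theta .
$$

Our stability condition is the weighting assumption of [14], together with a bound on $\omega$. There are a positive diagonal matrix $D$ and a number $\beta\in(0,1)$ such that

$$
B^{\mathrm T}DB\le\beta^2D,\qquad 0<\omega<\frac{2}{1+\beta}. \tag{2.3}
$$

We write $\|x\|^2=x^{\mathrm T}Dx$. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the model and on $x^0$, but not on $\nu$ or $k$. All results hold for both memory models.

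**Theorem 2.1.** *If (2.3) holds, then for all $\nu\ge1$ and $k\ge1$,*

$$
E\|x^\nu\|^2\le C\nu^{-\alpha},\qquad P\big(\|x^\nu\|>e^{-k}\big)\le\nu^{-\alpha}\exp(Ck^\theta).
$$

*In particular, for a sufficiently small $c$ and all large $\nu$,*

$$
P\big(\|x^\nu\|>\exp(-c(\log\nu)^\Delta)\big)\le\nu^{-\alpha/2}. \tag{2.4}
$$

A lower bound requires that some degenerate cases be excluded. By the *weights* of the iteration we mean the non-zero numbers among the $\omega b_{\ell m}$ and $1-\omega$.

**Definition 2.1.** The iteration is *branching* if $B$ is non-zero and irreducible, and either $\omega\ne1$ or some row of $B$ has two non-zero entries. It is *free of cancellation* if no non-zero polynomial with non-negative integer coefficients vanishes at the weights.

The second condition holds if $B$ is non-negative and $\omega\le1$. For every $\omega\le1$, and for almost every $\omega>1$, it also holds for almost every $B$ with a prescribed pattern of zeros, since it excludes only countably many algebraic hypersurfaces. In particular, matrices of order at least two with independent uniformly distributed entries, as used in [14], satisfy both conditions with probability one when $\omega=1$.

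**Theorem 2.2.** *Suppose that (2.3) holds, that the iteration is branching and free of cancellation, and that $Bx^0\ne0$. Then for each component $i$,*

$$
\lim_{\nu\to\infty}P\Big(\exp\big(-C(\log\nu)^\Delta\big)\le|x_i^\nu|\le\exp\big(-c(\log\nu)^\Delta\big)\Big)=1. \tag{2.5}
$$

*Moreover, for all sufficiently large $\nu$ and $k$,*

$$
P\big(|x_i^\nu|>e^{-k}\big)\ge c\min\big\{1,\ \nu^{-\alpha}\exp(ck^\theta)\big\}. \tag{2.6}
$$

The proofs use a directed graph with vertices $(t,m)$, where $t\in\mathbb Z$ and $1\le m\le N$. If $m\neq\ell_t$, a *waiting edge* of weight $1$ leads from $(t+1,m)$ to $(t,m)$. If $m=\ell_t$, the vertex $(t+1,m)$ has a *read edge* of weight $\omega b_{mj}$ to $(t-q_{t,j},j)$ for each $j$ with $b_{mj}\ne0$. If $m=\ell_t$ and $\omega\neq1$, it also has a *relaxation edge* of weight $1-\omega$ to $(t,m)$.

The weight of a path is the product of the weights of its edges. By (2.1), $x_i^\nu$ is a sum over the paths from $(\nu,i)$, stopped when they first reach a time $t\le0$. A path ending in component $m$ contributes its weight times $x^0_m$.

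A *move* is a path consisting of any number of waiting edges followed by one edge of another kind. Its length, measured in time, is a geometric waiting time plus a delay, or a geometric waiting time alone. Hence

$$
P\big(\text{there is a move from }(t,m)\text{ to }(t-n,m')\big)\le Cn^{-1-\alpha}. \tag{2.7}
$$

The paths from time $a$ to time $a'<a$ are determined by the steps in $[a',a)$. Thus, if we follow a path by a rule that looks only at steps already passed, the steps before the time reached are independent of what has been seen and have their original distribution. We say that these steps are *fresh*.

## 3. Convergence in the mean square

Let $x^{t,j}$ be the contribution to $x^t$ of the paths with exactly $j$ non-waiting edges, so that $x^t=\sum_{j\ge0}x^{t,j}$. We show that these contributions decrease geometrically in mean square. We first need an estimate for convolutions.

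**Lemma 3.1.** *Let $h_n$, $n\ge0$, be a probability distribution with $h_n\le A(1+n)^{-1-\alpha}$, and let $\varepsilon>0$. If $R$ is sufficiently large, the sequence $\phi_d=(R+d)^{-1-\alpha}$ satisfies*

$$
\sum_{n=0}^dh_n\phi_{d-n}\le(1+\varepsilon)\phi_d\qquad\text{for all }d\ge0 .
$$

**Proof.** Let $0<\eta<1$. The terms with $n\le\eta(R+d)$ add up to at most $(1-\eta)^{-1-\alpha}\phi_d$. In the other terms $h_n\le A\eta^{-1-\alpha}\phi_d$, while $\sum_{n\geq 0}\phi_n=O(R^{-\alpha})$. Choose $\eta$ small and then $R$ large. □

**Theorem 3.2.** *If (2.3) holds, there is a $\kappa\in(0,1)$ such that*

$$
E\|x^{\nu,j}\|^2\le C\nu^{-\alpha}\kappa^{2j}\qquad\text{for all }\nu\ge1,\ j\ge0 .
$$

**Proof.** By (2.3), $\sigma=|1-\omega|+\omega\beta<1$. Choose $\varepsilon$ so that $\kappa=(1+\varepsilon)\sigma<1$. Choose $R$ so that Lemma 3.1 applies to the delay distribution and to the $N$ geometric distributions $p_m(1-p_m)^{n-1}$, $n\geq1$. Define

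$$
\Phi_j=\sum_{t\le\nu}\phi_{\nu-t}\,E\|x^{t,j}\|^2 .
$$

Let $j\ge1$. For $u\ge0$, let $\hat x^{u}$ be the vector with components $x_m^{u-q_{u,m},\,j-1}$, and put

$$
y^{u}=(1-\omega)x^{u,j-1}+\omega B\hat x^{u}.
$$

Then $x_m^{t,j}=y_m^{u}$, where $u$ is the last step in $[0,t)$ that updates component $m$. If there is no such step, $x_m^{t,j}=0$. Since $y^u$ is independent of $\ell_u,\ell_{u+1},\dots$, we have

$$
E(x_m^{t,j})^2=\sum_{u=0}^{t-1}p_m(1-p_m)^{t-u-1}E(y_m^u)^2 .
$$

Apply Lemma 3.1 to each component and add with the weights in $D$. This gives

$$
\Phi_j\le(1+\varepsilon)\sum_{u=0}^\nu\phi_{\nu-u}E\|y^u\|^2. \tag{3.1}
$$

Because $D$ is diagonal, in both memory models $E\|\hat x^u\|^2=\sum_qs_qE\|x^{u-q,j-1}\|^2$. A second application of Lemma 3.1 gives

$$
\sum_{u=0}^\nu\phi_{\nu-u}E\|\hat x^u\|^2\le(1+\varepsilon)\Phi_{j-1}. \tag{3.2}
$$

From (3.1), (3.2), the bound $\|B\hat x\|\le\beta\|\hat x\|$, and Minkowski's inequality, we obtain $\Phi_j^{1/2}\le\kappa\Phi_{j-1}^{1/2}$.

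Finally, $x_m^{t,0}$ equals $x_m^0$ until component $m$ is first updated, and is zero afterwards. Therefore

$$
\Phi_0\le\|x^0\|^2\Big(\sum_{t\le0}\phi_{\nu-t}+\sum_{t=1}^\nu\phi_{\nu-t}(1-\min_m p_m)^t\Big)\le C\nu^{-\alpha}.
$$

The result follows, since $\phi_0E\|x^{\nu,j}\|^2\le\Phi_j$. □

Summing over $j$ with Minkowski's inequality gives the first estimate of Theorem 2.1.

## 4. An upper bound for the error

The terms $x^{\nu,j}$ with small $j$ usually vanish, because no short path reaches the initial data. The next lemma adapts the argument of [3,15] to our graph. In this section we include the read edges of weight zero, so that every vertex starts a move. The estimate (2.7) is unchanged.

**Lemma 4.1.** *For $\nu\geq1$ and integer $k\ge1$, the probability that at most $k$ moves lead from $(\nu,i)$ to some time $t\le0$ is at most $\nu^{-\alpha}\exp(Ck^\theta)$.*

**Proof.** Put $\gamma=1+\alpha$. Let $u_k(n)$ be the maximum over $m$ of the expected number of vertices at time $-n$ that can be reached from $(0,m)$ in at most $k$ moves. Let

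$$
U_k=\sum_{n\ge0}u_k(n),\qquad S_k=\sum_{j=0}^{k-1}U_jU_{k-1-j},
$$

so that $U_0=1$ and $S_k\ge1$.

A sequence of at most $k$ moves with total length $n\ge1$ contains a move of length at least $n/k$. For some $j<k$, this move is preceded by $j$ moves and followed by at most $k-1-j$ moves. When the endpoints of the long move are fixed, the three parts are determined by disjoint sets of steps. Summing over $j$ and the endpoints, and using (2.7), we get

$$
u_k(n)\le C(k/n)^\gamma S_k. \tag{4.1}
$$

Use (4.1) for $n>kS_k^{1/\gamma}$ and the bound $u_k(n)\le N$ for the other $n$. This gives $U_k\le CkS_k^{1/\gamma}$. Thus $h(n)=\log U_{n-1}$ satisfies $h(1)=0$ and, for some constant $A$,

$$
h(n)\le\frac1\gamma\max_{a+b=n,\ a,b\geq1}\big(h(a)+h(b)\big)+A\log n\qquad\text{for } n\ge2. \tag{4.2}
$$

Let $\psi_\tau(z)=z^\tau+(1-z)^\tau$ on $[0,1]$. Since $2^{1-\theta}=\gamma$, we have $\psi_\theta\le\gamma$, with equality only at $z=1/2$. Also $\psi_{\theta/2}(1/2)>\gamma$. By compactness there are $\varepsilon\in(0,1)$ and $\eta>0$ such that

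$$
(\gamma-\psi_\theta)+\varepsilon(\psi_{\theta/2}-\gamma)\ge\eta\qquad\text{on }[0,1].
$$

Put $g(n)=n^\theta-\varepsilon n^{\theta/2}$. For $a+b=n$ and $z=a/n$,

$$
\gamma g(n)-g(a)-g(b)=n^\theta\big(\gamma-\psi_\theta(z)\big)+\varepsilon n^{\theta/2}\big(\psi_{\theta/2}(z)-\gamma\big)\ge\eta n^{\theta/2}.
$$

Choose $A'$ so that $A'\eta n^{\theta/2}\ge\gamma A\log n$ for all $n$. Induction in (4.2) then gives $h\le A'g$. Hence $S_k\le\exp(Ck^\theta)$, and the lemma follows by summing (4.1) over $n\ge\nu$. □

**Proof of Theorem 2.1.** Let $J=\lceil k/\log(1/\kappa)\rceil$. Suppose that $x^{\nu,j}\ne0$ for some $j\le J$. Then a path with at most $J$ non-waiting edges leads from time $\nu$ to a time $t\le0$. Completing its last move if necessary, we obtain a sequence of at most $J+1$ moves. By Lemma 4.1 this event has probability at most $\nu^{-\alpha}\exp(Ck^\theta)$.

Outside this event $x^\nu=\sum_{j>J}x^{\nu,j}$. By Theorem 3.2 and the inequalities of Minkowski and Chebyshev,

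$$
P\Big(\Big\|\sum_{j>J}x^{\nu,j}\Big\|>e^{-k}\Big)\le C\nu^{-\alpha}\kappa^{2J}e^{2k}\le C\nu^{-\alpha}.
$$

This proves the tail estimate. Taking $k=c(\log\nu)^\Delta$ gives (2.4). □

## 5. The steps that influence an iterate

In this section and the next we make the assumptions of Theorem 2.2. Our aim is to show that at least $\exp(ck^\theta)$ earlier updates usually enter an iterate with coefficients of size at least $e^{-k}$.

Choose $\ell^*$ with $(Bx^0)_{\ell^*}\ne0$, and then $m^*$ with $b_{\ell^*m^*}x^0_{m^*}\ne0$. In the shared memory model let $f^*$ be $\omega$ times row $\ell^*$ of $B$. In the distributed memory model let $f^*=\omega b_{\ell^*m^*}e_{m^*}$, where $e_m$ is the $m$th unit vector. In both cases $f^*\cdot x^0\ne0$.

Step $t$ is *marked* if $\ell_t=\ell^*$. Its update then contains the term $f^*\cdot x^{t-q_t^*}$, where $q^*_t=q_{t,m^*}$. We call this term, and the corresponding read edges, the *marked read*, and we say that it *lands* at time $t-q_t^*$. No other edge depends on $q^*_t$.

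Let $f$ be $f^*$ or a unit vector. The *influence* of step $t$ on $f\cdot x^a$ is

$$
I_{a,f}(t)=\sum_mf_m\sum_{\text{paths from }(a,m)\text{ to }(t+1,\ell_t)}(\text{weight of the path}).
$$

It is determined by $\ell_t$ and the steps in $(t,a)$, and it is zero for $t\geq a$. We call step $t$ an *ancestor* of $(a,f)$ if at least one such path exists with $f_m\neq0$.

Since the iteration is free of cancellation, a step is an ancestor exactly when its influence is non-zero. For $a-n\le t<a$ the influence has only finitely many possible values. Hence there is a non-random $k(n)\geq0$ such that

$$
|I_{a,f}(t)|\ge e^{-k(n)}\quad\text{for every ancestor }t\in[a-n,a). \tag{5.1}
$$

Let $\Lambda_{a,f}(n,k)$ be the number of marked steps $t\in[a-n,a)$ with $|I_{a,f}(t)|\ge e^{-k}$, and write $\Lambda_f=\Lambda_{0,f}$.

A single path makes about $n^\alpha$ moves in a time interval of length $n$. We first show that branching improves on this by an arbitrarily large factor.

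**Lemma 5.1.** *For every $K$ there are $n$ and $k\geq0$ such that $P(\Lambda_{f^*}(n,k)\ge Kn^\alpha)\ge3/4$.*

**Proof.** A *route* is a sequence $m_0,\dots,m_r$ with $b_{m_{h}m_{h+1}}\ne0$ for each $h<r$. We follow a route from a vertex $(a,m_0)$ by making the moves that end in the corresponding read edges. For a fixed route the total length $T$ of these moves satisfies $E\min(T,n)\le Cn^{1-\alpha}$.

Fix a closed route from $\ell^*$ to $\ell^*$, and call one traversal of it a *circuit*. If $\omega=1$, choose $\ell'$ and $j_1\ne j_2$ with $b_{\ell'j_1}b_{\ell'j_2}\ne0$. In that case we require the route to contain the move from $\ell'$ to $j_1$ and at least one later move. Irreducibility makes this possible. Every circuit passes through a marked step.

From any vertex we can follow a fixed route to $\ell^*$ and then make circuits repeatedly. By Markov's inequality applied to the truncated lengths, the first route and $r$ circuits have total length greater than $n$ with probability at most $C(r+1)n^{-\alpha}$. So there is an $\varepsilon>0$ such that, for all large $n$,

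$$
P\big(\text{at least }\varepsilon n^\alpha\text{ circuits are completed within length }n\big)\ge7/8. \tag{5.2}
$$

For a circuit from time $a$ to time $a'$, let $X$ be the number of marked steps in $[a',a)$ that are ancestors of its starting vertex. Successive circuits give independent copies of $X$. We claim that $EX=\infty$. Let $q$ be large.

If $\omega\ne1$, then with probability $s_q$ the first move of the circuit reads with delay $q$, at some step $u$. The relaxation edge of this step leads to $(u,\ell^*)$.

If $\omega=1$, consider the following event, which has probability at least $cs_q$. At the step where the circuit moves from $\ell'$ to $j_1$, the delays for $j_1$ and $j_2$ both equal $q_0$. The two read edges then lead to $(u+1,j_1)$ and $(u+1,j_2)$ for some $u$. Step $u$ updates $j_1$, and the circuit reads there with delay $q$. On this event a waiting edge leads from $(u+1,j_2)$ to $(u,j_2)$.

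In both cases a path from the starting vertex reaches time $u$, while the circuit itself jumps to time $u-q$. The steps in $[u-q,u)$ are fresh and lie in $[a',a)$. By (5.2), the conditional expectation of the number of marked ancestors among them is at least $cq^\alpha$. The events for different $q$ are disjoint, so

$$
EX\ge c\sum_{q\text{ large}}s_qq^\alpha=\infty .
$$

Now start from a vertex $(0,m)$ with $f^*_m\ne0$. By the law of large numbers, for large $n$ the values of $X$ for the first $\lceil\varepsilon n^\alpha\rceil$ circuits add up to at least $Kn^\alpha$ with probability at least $7/8$. Combine this with (5.2) and (5.1). □

We now multiply the number of influential steps. A distant read made by an influential step creates a new cluster of influential steps near its landing time, unless other paths cancel this cluster. If they do cancel it, then these other paths carry a large influence themselves. That influence is exposed when the read lands elsewhere.

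**Lemma 5.2.** *There are constants $c_0>0$ and $M_*$, depending only on the delay distribution, with the following property. Let $r\ge1$ and $M\ge M_*$ be integers, and suppose that*

$$
V\ge M(Mr)^\alpha,\qquad P\big(\Lambda_{f^*}(r,k)\ge V\big)\ge1/2 .
$$

*Then for every $f$ and $k'$,*

$$
P\Big(\Lambda_f(Mr,k')\ge V\ \text{ and }\ \Lambda_f(5Mr,k+k'+1)<c_0MV\Big)\le3e^{-c_0M}.
$$

**Proof.** All constants in this proof depend only on the delay distribution. Put $L=Mr$. Call a step $t\in[-L,0)$ *strong* if it is marked and $|I_{0,f}(t)|\ge e^{-k'}$.

Examine the steps in the order $-1,-2,\dots,-L$. Whether $t$ is strong is known before $q_t^*$ is examined. Thus the marked delays of the successive strong steps form an initial segment of an independent sequence with distribution $(s_q)$. Each term is at least $2L$ with probability at least $cL^{-\alpha}$, and $VL^{-\alpha}\ge M$. By Chernoff's bound there is a $c_1\in(0,1]$ such that, outside an event of probability $e^{-cM}$, the condition $\Lambda_f(L,k')\ge V$ implies that at least $\lceil c_1M\rceil$ strong steps have $q_t^*\ge2L$.

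When there are this many, *select* the marked reads of the first $\lceil c_1M\rceil$. From now on we condition on the selection being possible. The selection does not depend on the exact values of marked delays that are at least $2L$. So, given all the other choices, the selected delays are independent, each with the distribution $(s_q)$ conditioned on $q\ge2L$.

By (2.2), a selected read lands at any given time in $(-5L,-3L]$ with probability between $c/L$ and $C/L$. It lands at or before $-5L$ with probability at least $c$. Hence, for some $c_2>0$ and outside an event of probability $e^{-cM}$,

$$
\text{at least }c_2M\text{ selected reads land at or before }-5L. \tag{5.3}
$$

Put $w_h=-3L-2(h-1)r$ for $1\le h\le M+1$. Block $h$ consists of the steps in $[w_{h+1},w_h)$. It *succeeds* if at least $V/2$ of its marked steps satisfy $|I_{0,f}(t)|\ge\lambda$, where $\lambda=e^{-k-k'-1}$.

A selected read is *pending* at stage $h$ if it lands at or before $w_h$. Let $\mathcal G_h$ record the choices at all steps $t\ge w_h$, except that of a pending read it records only that it is pending. The success of block $h$ is determined by $\mathcal G_{h+1}$.

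Condition on $\mathcal G_h$, where $h\le M$, and suppose that at least $c_2M$ reads are pending. There are at most $M$ of them. They are independent of one another and of the steps in block $h$. Each lands at any given time in $A=(w_{h+1},w_h]$ with probability between $c/L$ and $C/L$, and so lands in $A$ with probability at most $2C/M$. For $M_*$ large it follows that:

(i) with probability at least $c$, no pending read lands in $A$;

(ii) for each $a\in A$, with probability at least $cM/L=c/r$, exactly one pending read lands in $A$, and it lands at $a$.

Now condition also on the steps in block $h$. For $t$ in this block, let $Y(t)$ be the contribution to $I_{0,f}(t)$ of the paths that use no pending read. These numbers are now fixed. In case (i) we have $I_{0,f}(t)=Y(t)$. In case (ii), if the read that lands at $a$ is made at step $u$, then

$$
I_{0,f}(t)=Y(t)+I_{0,f}(u)\,I_{a,f^*}(t). \tag{5.4}
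$$

Call $a\in(w_h-r,w_h]$ *fertile* if $\Lambda_{a,f^*}(r,k)\ge V$, and let $\pi$ be the fraction of these $r$ times that are fertile. Fertility is determined by the steps in block $h$, and $E(\pi\mid\mathcal G_h)\ge1/2$.

If at least $V/2$ marked steps of the block have $|Y(t)|\ge\lambda$, the block succeeds in case (i). Otherwise, consider case (ii) with a fertile $a$. The last term in (5.4) has modulus at least $e^{-k-k'}>2\lambda$ for at least $V$ marked steps of the block. More than $V/2$ of these have $|Y(t)|<\lambda$, so again the block succeeds. Either way the conditional probability of success is at least $c\pi$. Averaging over the steps of the block, we obtain

$$
P(\text{block }h\text{ succeeds}\mid\mathcal G_h)\ge c_3>0
$$

whenever at least $c_2M$ reads are pending.

Count a block as a success also when fewer than $c_2M$ reads are pending. The number of successes then stochastically dominates a binomial variable with parameters $M$ and $c_3$. Outside an event of probability $e^{-cM}$ it is at least $c_3M/2$. When (5.3) holds, all these successes are genuine, and $\Lambda_f(5L,k+k'+1)\ge c_3MV/4$. Adding the three exceptional probabilities and taking $c_0$ small completes the proof. □

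**Theorem 5.3.** *There are increasing sequences $n_j$ and $V_j$, and a constant $C_1$, such that for $j\ge1$*

$$
\log n_j\le C2^{\theta j},\qquad\log V_j\ge c2^{\theta j},
$$

*such that $V_j/n_{j+1}^{\alpha}\to\infty$, and such that for each $i$*

$$
\lim_{j\to\infty}P\big(\Lambda_{e_i}(n_j,C_12^j)\ge V_j\big)=1 .
$$

**Proof.** Let $K_0$ be large. Take $n_0$ and $k_0$ from Lemma 5.1, and put $V_0=K_0n_0^\alpha$. Define

$$
K_j=\frac{V_j}{n_j^{\alpha}},\quad M_j=\big\lfloor K_j^{1/(1+\alpha)}\big\rfloor,\quad n_{j+1}=5M_jn_j,\quad V_{j+1}=c_0M_jV_j,\quad k_{j+1}=2k_j+1 .
$$

Then $V_j\ge M_j(M_jn_j)^\alpha$ and $K_{j+1}=c_05^{-\alpha}M_j^{1-\alpha}K_j$. Since $1+(1-\alpha)/(1+\alpha)=2^\theta$, we have

$$
\big|\log K_{j+1}-2^\theta\log K_j\big|\le C
$$

as long as $K_j\geq1$, with $C$ independent of $K_0$. For $K_0$ sufficiently large it follows that $|2^{-\theta j}\log K_j-\log K_0|$ is bounded by a constant independent of $j$ and $K_0$. We may therefore fix $K_0$ so that

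$$
M_j\ge M_*,\qquad c_0M_j>1,\qquad\sum_{j\geq0}3e^{-c_0M_j}\le1/4 .
$$

The stated bounds for $n_j$ and $V_j$ follow, as does $V_j/n_{j+1}^\alpha\ge5^{-\alpha}M_j\to\infty$.

Apply Lemma 5.2 repeatedly, with $f=f^*$, $r=n_j$, $M=M_j$, $V=V_j$, and $k=k'=k_j$. We start with probability at least $3/4$ and lose at most $1/4$ in all, so the hypothesis of the lemma holds at each stage. Thus

$$
P\big(\Lambda_{f^*}(n_j,k_j)\ge V_j\text{ for all }j\big)\ge1/2. \tag{5.5}
$$

It remains to raise the probability to one. Let $F_j$ be the event that at least $V_j$ marked steps in $[-M_jn_j,0)$ are ancestors of $(0,e_i)$. Let $F$ be the event that $F_j$ holds for all large $j$.

Condition on the steps in $[-n,0)$. From $(0,i)$, follow a route to $\ell^*$ and then make circuits until a marked step before time $-n$ is reached. Let its marked read land at time $a$. The steps before $a$ are fresh. By (5.5), with conditional probability at least $1/2$ we have $\Lambda_{a,f^*}(n_j,k_j)\ge V_j$ for all $j$. The steps counted here are ancestors of $(0,e_i)$, and $|a|+n_j\le M_jn_j$ for large $j$.

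So the conditional probability of $F$, given the steps in $[-n,0)$, is at least $1/2$ for every $n$. By Lévy's zero-one law, $P(F)=1$. In particular $P(F_j)\to1$.

Fix $J$. On $F_J$, (5.1) gives $\Lambda_{e_i}(M_Jn_J,k'_J)\ge V_J$, where $k'_J=k(M_Jn_J)$. Put $k'_{j+1}=k'_j+k_j+1$ for $j\ge J$. Apply Lemma 5.2 repeatedly with $f=e_i$, $k=k_j$, and $k'=k_j'$. We find that

$$
P\big(\Lambda_{e_i}(n_j,k'_j)\ge V_j\text{ for all }j>J\big)\ge P(F_J)-\sum_{j\ge J}3e^{-c_0M_j}.
$$

The difference $k'_j-k_j$ does not depend on $j$. Hence $k'_j\le2k_j\le C_12^j$ for large $j$, where $C_1=2(k_0+1)$ is independent of $J$. Now let $J\to\infty$. □

## 6. A lower bound for the error

If an influential step reads the initial guess, the error should be large. To exclude cancellation at this last stage we use the concentration function

$$
Q(Z,\lambda)=\sup_zP(z\le Z\le z+\lambda).
$$

For independent real random variables $Z_u$ we have $Q(\sum_u Z_u,\lambda)\le\min_uQ(Z_u,\lambda)$. We also have the Kolmogorov–Rogozin inequality (see [8]), which states that, with an absolute constant $C$,

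$$
Q\Big(\sum_uZ_u,\lambda\Big)\le C\Big(\sum_u\big(1-Q(Z_u,\lambda)\big)\Big)^{-1/2}. \tag{6.1}
$$

**Proof of Theorem 2.2.** The upper bound in (2.5) follows from (2.4), after decreasing $c$.

Let $\nu$ be large and let $j$ satisfy $n_j\le\nu/4$. Now call a step $u\in[\nu-n_j,\nu)$ *strong* if it is marked and $|I_{\nu,e_i}(u)|\ge\exp(-C_12^j)$. Call a marked read *old* if it is made at a step in $[3\nu/4,\nu)$ and its delay is at least $\nu/2$. Let $X$ be the number of strong steps whose marked read is old.

Let $\mathcal G$ record all choices except the exact delays of the old reads. An old read lands before time $\nu/2$, so a path uses at most one of them. Therefore

$$
x_i^\nu=z+\sum_uI_{\nu,e_i}(u)\,Z_u,\qquad Z_u=f^*\cdot x^{u-q_u^*},
$$

where the sum is over the steps with old reads. The number $z$, these influences, and the iterates before time $\nu/2$ are determined by $\mathcal G$. Given $\mathcal G$, the $Z_u$ are independent.

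Put $\delta=|f^*\cdot x^0|>0$. Let $H$ be the event that at least half of the integers $t\in[\nu/8,\nu/4]$ satisfy $|f^*\cdot x^t|\le\delta/2$. By Theorem 2.1 and Markov's inequality, $P(H)\to1$. The event $H$ is determined by the steps before $\nu/4$, and so is independent of $X$.

By (2.2), an old read lands at a time $t\le0$ with conditional probability at least $c$. It lands at any given $t\in[\nu/8,\nu/4]$ with conditional probability at least $c/\nu$. Thus, on $H$, each of the events $|Z_u|=\delta$ and $|Z_u|\le\delta/2$ has conditional probability at least $c$. It follows that $Q(Z_u,\delta/4)\le1-c$ conditionally on $\mathcal G$. With $\lambda_j=(\delta/8)\exp(-C_12^j)$, we obtain

$$
P\big(|x_i^\nu|\le\lambda_j\mid\mathcal G\big)\le\min\{1-c,\ CX^{-1/2}\}\qquad\text{on }H\cap\{X\ge1\}. \tag{6.2}
$$

As in Lemma 5.2, the marked delays of the successive strong steps form an initial segment of an independent sequence with distribution $(s_q)$. Each term is at least $\nu/2$ with probability $\tau$, where $c\nu^{-\alpha}\le\tau\le C\nu^{-\alpha}$.

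First let $j=j(\nu)$ be the largest index with $n_j\le\nu/4$. By Theorem 5.3 there are at least $V_j$ strong steps with probability tending to one, and

$$
V_j\tau\ge cV_j/n_{j+1}^\alpha\to\infty .
$$

So $X\to\infty$ in probability, and (6.2) gives $P(|x_i^\nu|>\lambda_{j(\nu)})\to1$. Since $n_j\geq V_j$ whenever the probability in Theorem 5.3 is positive, for large $\nu$ we have $c2^{\theta j}\le\log V_j\le\log n_j\le\log\nu$. Hence $2^{j(\nu)}\le C(\log\nu)^\Delta$. This proves (2.5), and it proves (2.6) when $e^{-k}\le\lambda_{j(\nu)}$.

In the remaining case let $j<j(\nu)$ be the largest index with $\lambda_j\ge e^{-k}$. For large $k$ we have $2^j\ge ck$, so that $V_j\ge\exp(ck^\theta)$. Also, there are at least $V_j$ strong steps with probability at least $3/4$.

Let $h$ be an integer with $1\le h\le\min\{V_j,1/(4\tau)\}$. The event that the $h$th strong step exists, and is the first one whose marked read is old, has probability at least $(3/4-h\tau)\tau\ge\tau/2$. These events are disjoint, so

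$$
P(X\ge1)\ge c\min\{1,\ V_j\nu^{-\alpha}\}.
$$

By (6.2), $P(|x_i^\nu|>e^{-k})\ge cP(H)P(X\ge1)$. This proves (2.6). □

## 7. Comparison of the rates of convergence

Taking a fixed large $k$ in (2.6) shows that, under the assumptions of Theorem 2.2, $E\|x^\nu\|^2$ is of order exactly $\nu^{-\alpha}$. It tends to zero, but it is not summable. The next result describes a single run.

**Theorem 7.1.** *Suppose that (2.3) holds and $Bx^0\ne0$. With probability one, $x^\nu$ does not converge to zero, but $\|x^\nu\|\le\exp(-c(\log\nu)^\Delta)$ for all $\nu$ outside a set of density zero.*

**Proof.** Consider the event that step $t$ is marked, that $q_t^*\ge t$, and, in the distributed memory model, that all its other delays equal $q_0$. These events are independent and have probabilities at least $ct^{-\alpha}$, so infinitely many occur. If $x^\nu$ converged to zero, then along these steps (2.1) would give $x^{t+1}_{\ell^*}\to f^*\cdot x^0\ne0$, a contradiction.

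By (2.4), the sum of $1/\nu$ over the steps at which the stated bound fails has finite expectation. It is therefore finite with probability one, and Kronecker's lemma shows that these steps have density zero. □

This answers the question left open in [14] for all matrices satisfying the weighting assumption. The matrix used for Fig. 3 of [14] is not printed there, so we cannot check that assumption for that particular run.

Without branching the typical error is much smaller.

**Theorem 7.2.** *Let $\omega=1$, and let $B$ be irreducible with exactly one non-zero entry in each row and $\rho(B)<1$. Suppose that $x^0$ has no zero component. For each $\varepsilon>0$ there are $c$ and $C$ such that, for large $\nu$,*

$$
P\big(\exp(-C\nu^\alpha)\le|x_i^\nu|\le\exp(-c\nu^\alpha)\big)\ge1-\varepsilon .
$$

**Proof.** There is only one path from $(\nu,i)$ to the initial data. Let $W$ be its number of read edges. Since $B$ is a weighted cyclic permutation, $|x_i^\nu|/\rho(B)^W$ lies between two positive constants.

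Each move has length greater than $\nu$ with conditional probability at least $c\nu^{-\alpha}$. Hence $P(W>r)\le(1-c\nu^{-\alpha})^r$. If $W<r$, the first $r$ moves have total length at least $\nu$. As in the proof of (5.2), this has probability at most $Cr\nu^{-\alpha}$. Take $r$ to be a large multiple of $\nu^\alpha$ in the first estimate and a small multiple in the second. □

For example, take $N=1$, $B=(b)$ with $0<b<1$, and $x^0\neq0$. The unrelaxed iteration has typical error $\exp(-\Theta(\nu^\alpha))$. For every $\omega\in(0,1)$ the iteration is branching, and Theorem 2.2 gives $\exp(-\Theta((\log\nu)^\Delta))$. Thus any amount of under-relaxation changes the order of the rate.

Some condition on cancellation is also needed. Let $\omega=1$ and

$$
B=b\begin{pmatrix}1&1\\-1&-1\end{pmatrix},\qquad0<b<\tfrac12 .
$$

This iteration is branching and satisfies (2.3), but $B^2=0$. Suppose that step $t$ updates the first component with all delays $q_0$, and step $t+1$ updates the second with all delays $q_0+1$. Then $x^{t+2}=Bx^{t-q_0}$. If the same pair of choices is made again starting at step $t+2+q_0$, then $x^{t+4+q_0}=0$. So $P(x^\nu=0)$ is bounded away from zero for large $\nu$, and (2.5) fails.

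## 8. Conclusions

An infinite mean delay destroys almost sure convergence, but it does not prevent accurate computation. Under the weighting assumption, an iterate meets the tolerance $\varepsilon$ with high probability once

$$
\nu\ge\exp\big(C(\log(1/\varepsilon))^{\theta}\big),
$$

which is smaller than any power of $1/\varepsilon$ as $\varepsilon\to0$. For branching iterations that are free of cancellation, with $Bx^0\neq0$, the exponent $\theta$ cannot be improved. It depends only on the tail of the delays. The matrix, the update probabilities, the relaxation parameter, and the memory model affect only the constants.

We have not matched the constants in (2.5), nor studied their dependence on $N$. The sharp asymptotics obtained for continuum percolation in [4] suggest that $-\log|x_i^\nu|/(\log\nu)^\Delta$ may be asymptotic to a non-random function that is periodic in $\log\log\nu$. We have also not treated the case $\alpha=1$. There the results of Ding and Sly [7] on critical percolation suggest a stretched exponential rate, with an exponent that depends on the constant in the tail of the delays.
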